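\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\loc}[1]{[\![#1]\!]}

\begin{document}
\title{Sharp turnpike properties for stochastic backward linear-quadratic problems with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic backward linear-quadratic problems with constant coefficients, one Brownian motion, arbitrary symmetric weights and terminal states in $L^p$, $2\le p\le\infty$. The strong exponential turnpike property, required for all constant inhomogeneous terms, is shown to be equivalent to two conditions. One is a linear matrix inequality on the controllable subspace. The other is that the adjoint flow on the orthogonal complement of this subspace has a negative moment Lyapunov exponent of order $p/(p-1)$. Under these conditions we find the supremum of the admissible decay rates in each boundary layer, and show that the averaged value converges at order $1/T$. For bounded terminal states, the set of coefficients with the turnpike property is not semialgebraic, already in dimension two. These results correct and extend theorems of Chen and Luo.
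\end{abstract}

\textbf{MSC-classification}: 49N10, 60H10, 93D23, 93E15, 93E20.

\section{Introduction}
Fix a real Brownian motion $W$ on a complete probability space $(\Omega,\mathscr F,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\mathscr F_t\}_{t\ge0}$. The state is governed by the backward stochastic differential equation (BSDE)
\begin{equation}\label{state}
dY(t)=[AY(t)+Bu(t)+CZ(t)+b]dt+Z(t)dW_t,\quad t\in[0,T],\qquad Y(T)=\xi,
\end{equation}
and the triple $w=(Y,Z,u)$ has the cost
\begin{equation}\label{cost}
J_T(\xi;u)=\frac12\E\Big\{\ip{GY(0)}{Y(0)}+2\ip{g}{Y(0)}+\int_0^T\big[\ip{Mw(t)}{w(t)}+2\ip{\ell}{w(t)}\big]dt\Big\}.
\end{equation}
All of $A,C\in\R^{n\times n}$, $B\in\R^{n\times m}$, $b,g\in\R^n$, $\ell\in\R^{2n+m}$ and the symmetric matrices $G,M$ are constant. No sign is imposed on $G$ or $M$. Controls belong to the space $\mathscr U_m[0,T]$ of square integrable, progressively measurable $\R^m$-valued processes. Throughout, $T\ge1$, $p\in[2,\infty]$, and $p'\in[1,2]$ is the conjugate exponent.

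\medskip\noindent
\textbf{Problem (BLQ)$_T$.} Given $\xi\in L^p_{\mathscr F_T}(\Omega;\R^n)$, minimize $J_T(\xi;\cdot)$ over $\mathscr U_m[0,T]$.

\medskip
We write $V_T(\xi)$ for the infimum and $\bar w_T=(\bar Y_T,\bar Z_T,\bar u_T)$ for an optimal triple. Backward linear-quadratic (BLQ) problems go back to Dokuchaev and Zhou \cite{DZ} and to Lim and Zhou \cite{LZ}, who solved the definite case by decoupling. Random coefficients were treated by Sun and Wang \cite{SW}, and indefinite weights by Sun, Wu and Xiong \cite{SWX} and Sun, Wen and Xiong \cite{SWenX}. For the controllability of \eqref{state} we refer to Peng \cite{Peng}, Bi, Sun and Xiong \cite{BSX}, and the recent Hautus criteria of Sun \cite{Sun}.

Our subject is the behavior of $\bar w_T$ for large $T$. Put $I_t=[t,(t+1)\wedge T]$, with $T=\infty$ for processes on the half-line, and
$$
\loc{w}_t^2=\E\Big[\sup_{s\in I_t}|Y(s)|^2+\int_{I_t}\big(|Z(s)|^2+|u(s)|^2\big)ds\Big].
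$$
We say that $(A,B,C,G,M)$ has the \textbf{strong $L^p$-turnpike property}, with rates $\mu,\nu>0$, if two things hold. First, Problem (BLQ)$_T$ has exactly one optimal control for all $b,\ell,g,T,\xi$. Second, for each $(b,\ell)$ there is an adapted process $w^\circ(\cdot)$ on $[0,\infty)$ with $\sup_t\loc{w^\circ}_t<\infty$ such that, for every $g$,
\begin{equation}\label{TP}
\loc{\bar w_T-w^\circ}_t\le K(1+\|\xi\|_p)\big[e^{-\mu t}+e^{-\nu(T-t)}\big],\qquad t\in[0,T],
\end{equation}
with $K$ independent of $t,T,\xi$. The \textbf{weak turnpike property} is the corresponding estimate for the distance from $\E\bar w_T$ to a constant vector.

For deterministic control, such estimates are well developed \cite{PZ,TZ}, and their relation to dissipativity is understood \cite{GG}. For forward stochastic LQ problems, Sun, Wang and Yong \cite{SWY} obtained the weak property and Sun and Yong \cite{SY24} the strong one; see \cite{JJSY,MRW} for later work. Hu, Li, Wang and Xiong \cite{HLWX} recently allowed indefinite weights in the forward problem, assuming stabilizability and joint coercivity, and related the latter to convergence of the Riccati equation. These stochastic results all rest on mean-square stability.

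The closest work, and the only one we know on the backward problem, is that of Chen and Luo \cite{CL}. They take $p=\infty$, $G=0$, $g=0$ and $M=\operatorname{diag}(Q,N,R)>0$. They assume that \eqref{state} is $L^2$-stabilizable when read as a forward equation with control $(u,Z)$. They state weak and strong turnpike estimates for $Y$, $u$ and the adjoint process, and convergence of $V_T(\xi)/T$ at order $T^{-1/2}$. Their stabilizability assumption turns out to be neither sufficient nor necessary. Their conclusions do hold for exactly controllable systems, where they are contained in ours (Remark \ref{r:CL}).

Let $\cV$ be the controllable subspace, and let $\gamma(q)$ be the exponential growth rate in $L^q$ of the adjoint flow on $\cV^\perp$. We prove the following.
\begin{itemize}
\item The strong $L^p$-turnpike property holds if and only if $\gamma(p')<0$ and a linear matrix inequality on $\cV$ is solvable. The inequality is automatic when $M>0$ and $G\ge0$. Whenever it is solvable, the weak property is also equivalent to $\gamma(p')<0$. Thus the existence of a turnpike depends on the integrability of the terminal state.
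\item Under these two conditions, the suprema of the admissible rates $\mu$ and $\nu$ in \eqref{TP} are
$$
\kappa(2)\qquad\text{and}\qquad\min\{-\gamma(p'),\ \kappa(p'),\ 2\kappa(2)\},
$$
where $\kappa(q)$ is the decay rate in $L^q$ of a closed-loop flow. The two rates can differ even for a scalar controllable system. The estimate includes $Z$, and $V_T(\xi)/T$ converges at order $1/T$.
\item For bounded terminal states, as in \cite{CL}, the coefficients with the turnpike property do not form a semialgebraic set when $n=2$. Hence no finite list of rank conditions, algebraic Riccati equations or linear matrix inequalities characterizes the property in general.
\end{itemize}

The static problem and the correction process below are adapted from \cite{SWY,SY24,CL}, and the decoupling from \cite{LZ}. To handle indefinite weights we use equivalent cost functionals \cite{Yu} and Willems' construction of a storage function \cite{Wil}. Moment Lyapunov exponents and their description by an eigenvalue problem are classical \cite{Arn}. Non-semialgebraicity was used by Kozyakin \cite{Koz} to rule out algebraic stability tests for desynchronized systems. The main new step is a two-sided analysis in $L^{p'}$ of the finite-horizon closed-loop flow. It replaces quadratic Lyapunov functions, which need not exist here.

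Section 2 collects preliminaries. Section 3 constructs the turnpike and states the theorems, and Section 4 proves them.

\section{Preliminaries}
We denote by $\mathbb S^n$ the symmetric $n\times n$ matrices, by $|\cdot|$ the Euclidean or operator norm, by $\|\cdot\|_q$ the norm of $L^q(\Omega)$, and by $S^\dagger$ the pseudoinverse of $S$. We write $\E_t=\E[\,\cdot\,|\mathscr F_t]$. For $w=(y,z,u)\in\R^{2n+m}$ and $v=(\alpha,\beta)\in\R^{2n}$ we set
$$
\cA w=Ay+Cz+Bu,\qquad \iota v=(\alpha,\beta,0)\in\R^{2n+m}.
$$
Constants $K,c>0$ may change from line to line, but never depend on $T$, $\xi$ or the time variables. We use the standard $L^2$ estimates for linear SDEs and BSDEs on intervals of bounded length. We also use Finsler's lemma: if $S_1\ge0$ and $S_0$ is positive definite on $\ker S_1$, then $S_0+\rho S_1>0$ for all large $\rho$.

\subsection{Basic facts on the stochastic BLQ problem}
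A pair $(w,X)$ is an \emph{extremal} on $[0,T]$ if $w$ is square integrable and satisfies the differential equation in \eqref{state}, $dX=\alpha\,dt+\beta\,dW$ with $v=(\alpha,\beta)$ square integrable, and
\begin{equation}\label{ext}
Mw+\ell=\cA^\top X+\iota v .
\end{equation}
We call $X$ the adjoint process. An extremal for $b=0$, $\ell=0$ is called \emph{homogeneous}.

\begin{lemma}\label{l:opt}
Let $M>0$ and $G\ge0$. Then Problem (BLQ)$_T$ has a unique optimal control. If an extremal satisfies $Y(T)=\xi$ and $X(0)=GY(0)+g$, then $w=\bar w_T$.
\end{lemma}
\begin{proof}
The cost is continuous and uniformly convex in $u$. Let $w'$ solve \eqref{state} with $b=0$, $\xi=0$. By \eqref{ext} and It\^o's formula, the derivative of the cost at $w$ in the direction $w'$ is
$$
\ip{X(0)}{Y'(0)}+\E\int_0^T\big[\ip{X}{\cA w'}+\ip{\alpha}{Y'}+\ip{\beta}{Z'}\big]dt=\E\ip{X(T)}{Y'(T)}=0 .\qedhere
$$
\end{proof}

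Let $\cV$ be the smallest subspace of $\R^n$ that contains the range of $B$ and is invariant under $A$ and $C$. Then $\cV^\perp$ is the largest subspace of $\ker B^\top$ invariant under $A^\top$ and $C^\top$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $\cV$ and $\cV^\perp$, and put $\cE=\cV\times\cV\times\R^m$. Let $\Psi(s,t)$, $t\ge s$, be the flow (fundamental matrix) of
$$
dX=-A^\top X\,dt-C^\top X\,dW .
$$
For this and other flows we abbreviate $\Psi(0,t)$ to $\Psi(t)$. By It\^o's formula, \eqref{state} gives
\begin{equation}\label{rep}
Y(t)=\E_t\Big[\Psi(t,T)^\top\xi-\int_t^T\Psi(t,s)^\top(Bu(s)+b)ds\Big].
\end{equation}
Let $\cT_T$ be the linear space of triples solving \eqref{state} with $b=0$, $\xi=0$. The next lemma is essentially known \cite{Peng,BSX,Sun}.

\begin{lemma}\label{l:ctrl}
(i) For $\tau>0$, we have $B^\top\Psi(\cdot)x=0$ a.s.\ on $[0,\tau]$ if and only if $x\in\cV^\perp$.

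(ii) The process $(\Pi^\perp Y,\Pi^\perp Z)$ does not depend on the control.

(iii) Elements of $\cT_T$ take values in $\cE$, and $\{Y(0):w\in\cT_T\}=\cV$.
\end{lemma}
\begin{proof}
(i) The flow $\Psi$ preserves $\cV^\perp\subset\ker B^\top$. Conversely, suppose $B^\top\Psi(\cdot)x=0$. The subspace of all $y$ with $\ip{y}{\Psi(\cdot)x}=0$ a.s.\ on $[0,\tau]$ contains the range of $B$. It is invariant under $A$ and $C$, because a vanishing It\^o process has zero drift and diffusion. So it contains $\cV$, and $t=0$ gives $x\in\cV^\perp$.

(ii) Since $\Pi^\perp A\Pi=\Pi^\perp C\Pi=0$ and $\Pi^\perp B=0$, the pair solves a closed BSDE without control.

(iii) For $b=0$, $\xi=0$, the solution of that BSDE is zero. By \eqref{rep} and (i), the orthogonal complement of $\{Y(0):w\in\cT_T\}$ is $\cV^\perp$.
\end{proof}

We shall use the following \emph{continuation}. Choose $w^i\in\cT_T$ whose initial values $e_i$ form an orthonormal basis of $\cV$. Let $\eta$ be $\cV$-valued, square integrable and $\mathscr F_s$-measurable. Drive the $w^i$ by $W_{s+\cdot}-W_s$, so that they are independent of $\mathscr F_s$. Then $\sum_i\ip{\eta}{e_i}w^i(\cdot-s)$ steers $\eta$ at time $s$ to $0$ at time $s+T$.

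\subsection{Moment stability of linear SDEs}
For a linear SDE with deterministic coefficients, the flow over $[s,t]$ is independent of $\mathscr F_s$. For independent random matrices, $\|F F'\|_q\le\|F\|_q\|F'\|_q$. Hence $t\mapsto\|\Psi(t)\Pi^\perp\|_q$ is submultiplicative, and
\begin{equation}\label{gamma}
\gamma(q):=\lim_{t\to\infty}\frac1t\log\|\Psi(t)\Pi^\perp\|_q=\inf_{t>0}\frac1t\log\|\Psi(t)\Pi^\perp\|_q,\qquad q\in[1,2].
\end{equation}
This \emph{moment Lyapunov exponent} is nondecreasing in $q$. It equals $-\infty$ when $\cV=\R^n$.

If $F$ is an $\mathscr F_T$-measurable $n\times n$ matrix in $L^{p'}$, there is $\xi\in L^p_{\mathscr F_T}$ with
\begin{equation}\label{dual}
\|\xi\|_p\le1,\qquad |\E[F^\top\xi]|\ge\|F\|_{p'}/n .
\end{equation}
Indeed, some column of $F$ has $L^{p'}$ norm at least $\|F\|_{p'}/n$, and we take an element of the unit ball of $L^p$ that norms it.

\begin{lemma}\label{l:nec}
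For each $T$ and $\xi$, let $Y^\xi_T$ solve \eqref{state} with some control, $b$ being fixed. Suppose that $\E Y_T^{\xi_T}(T/2)-\E Y^0_T(T/2)\to0$ as $T\to\infty$ whenever $\|\xi_T\|_p\le1$. Then $\gamma(p')<0$.
\end{lemma}
\begin{proof}
By \eqref{rep}, the projection of the difference onto $\cV^\perp$ is $\E[(\Psi(T/2,T)\Pi^\perp)^\top\xi_T]$. So \eqref{dual} gives $\|\Psi(T/2)\Pi^\perp\|_{p'}\to0$, and the infimum in \eqref{gamma} is negative.
\end{proof}

We also recall the following facts on mean-square stability \cite[Sections 2--3]{SY18}, \cite[Lemmas 2.4--2.5]{Sun}.

\begin{lemma}\label{l:stab}
Consider a controlled homogeneous linear SDE with constant coefficients. Suppose that for each initial state some control makes both state and control square integrable on $[0,\infty)\times\Omega$. Then there is a constant linear feedback whose closed-loop system $dY=A_0Ydt+C_0YdW$ is exponentially stable in mean square. For such a system, $P_1A_0+A_0^\top P_1+C_0^\top P_1C_0=-I$ has a symmetric solution $P_1$.
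\end{lemma}

\section{Main results}
For $H\in\mathbb S^n$ define the symmetric matrix $M_H$ by
$$
\ip{M_Hw}{w}=\ip{Mw}{w}+2\ip{Hy}{\cA w}+\ip{Hz}{z}.
$$
Our two conditions are as follows.

\medskip\noindent
\textbf{(A1)$_p$} $\gamma(p')<0$.

\medskip\noindent
\textbf{(A2)} For some $H\in\mathbb S^n$, $G+H$ is positive definite on $\cV$ and $M_H$ is positive definite on $\cE$.

\medskip
If $M>0$ and $G\ge0$, then (A2) holds with $H=\varepsilon I$ for small $\varepsilon>0$. Conversely, (A2) reduces the problem to this case.

\begin{lemma}\label{l:red}
Assume (A2). There are $H\in\mathbb S^n$ and $\rho\ge0$ such that
$$
G'=G+H+\rho\Pi^\perp\ge0,\qquad M'=M_H+\rho\operatorname{diag}(\Pi^\perp,\Pi^\perp,0)>0 .
$$
The cost $J'_T$ with data $G'$, $M'$, $\ell'=\ell+(Hb,0,0)$ and $g$ has the same minimizers as $J_T$.
\end{lemma}
\begin{proof}
The first assertion is Finsler's lemma. It\^o's formula for $\ip{HY}{Y}$ gives
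\begin{equation}\label{JJ}
J'_T-J_T=\frac12\E\ip{H\xi}{\xi}+\frac\rho2\Big\{|\Pi^\perp Y(0)|^2+\E\int_0^T\big(|\Pi^\perp Y|^2+|\Pi^\perp Z|^2\big)dt\Big\},
\end{equation}
which does not depend on $u$ by Lemma \ref{l:ctrl}(ii).
\end{proof}

\noindent\textbf{Convention.} Whenever (A2) is assumed, we fix such $H,\rho$, with $H=0$ and $\rho=0$ if already $M>0$ and $G\ge0$. We then drop the primes, so that $M>0$ and $G\ge0$. The symbol $V_T(\xi)$ always refers to the original cost.

\medskip
Assume (A2). For $S\in\mathbb S^n$, $x\in\R^n$ and $v=(\alpha,\beta)$, let
$$
w(x,v)=M^{-1}(\cA^\top x+\iota v),\qquad D_S=\iota^\top M^{-1}\iota+\operatorname{diag}(0,S).
$$
The open set $\{S:D_S>0\}$ contains every $S\ge0$. On this set, completing the square in $v$ defines smooth functions $\cR(S)\in\mathbb S^n$ and $\Gamma_S=\binom{A_S}{C_S}\in\R^{2n\times n}$ by
\begin{equation}\label{square}
\ip{Mw}{w}+2\ip{Sx}{\alpha}+\ip{S\beta}{\beta}=\ip{\cR(S)x}{x}+\ip{D_S(v-\Gamma_Sx)}{v-\Gamma_Sx},
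\end{equation}
where $w=(y,z,u)=w(x,v)$. Differentiating \eqref{square} in $v$ and then in $x$, we get
\begin{align}
D_S(v-\Gamma_Sx)&=(y+Sx,\ z+S\beta),\label{id1}\\
\cA w+S\alpha&=\cR(S)x-A_S^\top(y+Sx)-C_S^\top(z+S\beta).\label{id2}
\end{align}
Put $\Theta_Sx=w(x,\Gamma_Sx)$. By \eqref{id1}--\eqref{id2},
\begin{equation}\label{Theta}
\iota^\top\Theta_Sx=(-Sx,\,-SC_Sx),\qquad \cA\Theta_S=\cR(S)-SA_S .
\end{equation}
For $M=\operatorname{diag}(Q,N,R)$ one finds $A_S=-(A+SQ)^\top$, $C_S=-(I+NS)^{-1}C^\top$ and
$$
\cR(S)=-SA^\top-AS-SQS+BR^{-1}B^\top+C(I+SN)^{-1}SC^\top .
$$

\begin{lemma}\label{l:ric}
Assume (A2).

(i) The equation $\dot\Sigma(\tau)=\cR(\Sigma(\tau))$, $\Sigma(0)=0$, has a solution on $[0,\infty)$. It increases to a matrix $\Sigma$ with $\cR(\Sigma)=0$, and $\ker\Sigma(\tau)=\ker\Sigma=\cV^\perp$ for $\tau>0$.

(ii) For $S=\Sigma(\tau)$ or $S=\Sigma$, we have $A_S=-A^\top$, $C_S=-C^\top$ and $\Theta_S=0$ on $\cV^\perp$.

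(iii) Let $\Phi(s,t)$ be the flow of $dX=A_\Sigma Xdt+C_\Sigma XdW$. For $q\in[1,2]$ the limit
$$
\kappa(q)=-\lim_{t\to\infty}\frac1t\log\|\Pi\Phi(t)\|_q
$$
exists, and $\kappa(q)\ge\kappa(2)>0$. It equals $+\infty$ when $\cV=\{0\}$.
\end{lemma}
\begin{proof}
(i) Let $dX=\alpha\,dt+\beta\,dW$ and $w=w(X,v)$, and let $S(\cdot)$ be $C^1$ with $D_S>0$. By \eqref{square},
\begin{equation}\label{cs}
\E\int_s^t\ip{Mw}{w}dr+\Big[\E\ip{SX}{X}\Big]_s^t
=\E\int_s^t\Big[\ip{(\dot S+\cR(S))X}{X}+|D_S^{1/2}(v-\Gamma_SX)|^2\Big]dr .
\end{equation}
Take $S(r)=\Sigma(\tau-r)$. As long as the solution exists, we obtain
$$
\ip{\Sigma(\tau)x}{x}=\min_v\Big\{\E\int_0^\tau\ip{Mw}{w}dr:\ X(0)=x\Big\}.
$$
So $\Sigma(\tau)$ is nonnegative and nondecreasing. The choice $\alpha=-x\mathbf 1_{[0,1]}$, $\beta=0$ bounds it uniformly in $\tau$. Hence the solution is global and converges, and its limit is an equilibrium. The minimum is zero exactly when $w=0$ for some $v$. This means $X=\Psi(\cdot)x$ and $B^\top X=0$, so Lemma \ref{l:ctrl}(i) identifies the kernel.

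(ii) For $x\in\cV^\perp$ take $v=(-A^\top x,-C^\top x)$. Then $w(x,v)=0$ and $Sx=S\beta=0$, so $v=\Gamma_Sx$ by \eqref{id1}.

(iii) By (ii), $\Phi$ preserves $\cV^\perp$. Thus $\Pi\Phi=\Pi\Phi\Pi$, and the limit exists by submultiplicativity. By \eqref{Theta}, $|\Theta_\Sigma x|\ge|\Sigma x|$, so for some $\delta>0$,
\begin{equation}\label{lyap}
\ip{M\Theta_\Sigma x}{\Theta_\Sigma x}\ge\delta\ip{\Sigma x}{x}.
\end{equation}
Now \eqref{cs} with $S=\Sigma$ and $X=\Phi(\cdot)x$ gives $\frac{d}{dt}\E\ip{\Sigma X}{X}\le-\delta\,\E\ip{\Sigma X}{X}$. Hence $\kappa(2)\ge\delta/2$.
\end{proof}

In the static problem, $z$ must be confined to $\cV$.

\medskip\noindent
\textbf{Problem (S).} Minimize $F(w)=\frac12\ip{Mw}{w}+\ip{\ell}{w}+\frac12\ip{\Sigma^\dagger z}{z}$ subject to $\cA w+b=0$ and $z\in\cV$.

\begin{lemma}\label{l:static}
Assume (A1)$_p$ and (A2). Problem (S) has a unique solution $w^*=(y^*,z^*,u^*)$. Together with vectors $x^*,\sigma\in\R^n$, it forms the unique solution of
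\begin{equation}\label{kkt}
\cA w^*+b=0,\qquad Mw^*+\ell=\cA^\top x^*+\iota(0,\sigma),\qquad z^*=-\Sigma\sigma .
\end{equation}
\end{lemma}
\begin{proof}
We show that $w\mapsto(\cA w,\Pi^\perp z)$ maps onto $\R^n\times\cV^\perp$. If $(x,\lambda)\in\R^n\times\cV^\perp$ is orthogonal to the range, then $A^\top x=0$, $B^\top x=0$ and $C^\top x=-\lambda$. So $\cV^\perp+\R x$ lies in $\ker B^\top$ and is invariant under $A^\top$ and $C^\top$, whence $x\in\cV^\perp$. Moreover $\E\Psi(t)x=e^{-tA^\top}x=x$. Since $\gamma(1)\le\gamma(p')<0$, we get $x=0$ and $\lambda=0$.

As $F$ is strongly convex, there are a unique minimizer and a unique multiplier $(x^*,\lambda)\in\R^n\times\cV^\perp$. They are characterized by the constraints and $Mw^*+\ell+\iota(0,\Sigma^\dagger z^*)=\cA^\top x^*+\iota(0,\lambda)$. With $\sigma=\lambda-\Sigma^\dagger z^*$, this is equivalent to \eqref{kkt}.
\end{proof}

Define the correction process and the turnpike by
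\begin{equation}\label{Xstar}
\begin{gathered}
dX^*=A_\Sigma X^*dt+(C_\Sigma X^*+\sigma)dW,\qquad X^*(0)=0,\\
\bar w^*=(\bar Y^*,\bar Z^*,\bar u^*)=w^*+\Theta_\Sigma X^*,\qquad \bar X^*=x^*+X^*,
\end{gathered}
\end{equation}
and set
$$
\nu_p=\min\{-\gamma(p'),\ \kappa(p'),\ 2\kappa(2)\}.
$$
We begin with the weak property.

\begin{theorem}\label{t:weak}
Assume (A2), and fix $b,\ell,g$ and $p\in[2,\infty]$. The following are equivalent.

(i) (A1)$_p$ holds.

(ii) There is $y^\circ\in\R^n$ such that $\E\bar Y_T(T/2)\to y^\circ$ as $T\to\infty$, for every family of terminal states $(\xi_T)$ bounded in $L^p$.

(iii) There are a vector $w^\circ=(y^\circ,z^\circ,u^\circ)$ and $K,\mu>0$ such that, for all $T$, $\xi$ and $t\in[0,T]$,
$$
|\E\bar Y_T(t)-y^\circ|+\int_{I_t}|\E\bar w_T(s)-w^\circ|ds\le K(1+\|\xi\|_p)\big[e^{-\mu t}+e^{-\mu(T-t)}\big].
$$
In that case one can take $w^\circ=w^*$.
\end{theorem}

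The next theorem concerns the value. Put $V=F(w^*)-\frac\rho2|\Pi^\perp y^*|^2$, so that $V=F(w^*)$ for definite weights.

\begin{theorem}\label{t:value}
Under (A1)$_p$ and (A2), $\ \big|\frac1TV_T(\xi)-V\big|\le\frac KT(1+\|\xi\|_p)^2$ for all $T$ and $\xi$.
\end{theorem}

Our principal result characterizes the strong property and its rates.

\begin{theorem}\label{t:strong}
Let $G,M$ be arbitrary symmetric matrices and $p\in[2,\infty]$. The strong $L^p$-turnpike property holds if and only if (A1)$_p$ and (A2) hold. In that case:

(i) For all $b,\ell,g$, $0<\mu<\kappa(2)$ and $0<\nu<\nu_p$, there is $K$ such that $\bar w_T$ and its adjoint process $\bar X_T$ satisfy
\begin{equation}\label{main}
\loc{\bar w_T-\bar w^*}_t+\|\Pi(\bar X_T(t)-\bar X^*(t))\|_2\le K\big[e^{-\mu t}+(1+\|\xi\|_p)e^{-\nu(T-t)}\big]
\end{equation}
for all $T$, $\xi$ and $t\in[0,T]$. If the $(u,z)$ block of $M$ vanishes, the same bound holds for $\|\bar u_T(t)-\bar u^*(t)\|_2$.

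(ii) If the strong $L^p$-turnpike property holds with rates $\mu,\nu$, for any choice of the processes $w^\circ$, then $\mu\le\kappa(2)$ and $\nu\le\nu_p$.
\end{theorem}

In particular, $\kappa(2)$ and $\nu_p$ do not depend on the choice of $H$ and $\rho$. We make no claim at the endpoints $\mu=\kappa(2)$ and $\nu=\nu_p$.

Condition (A1)$_2$ is mean-square stability on $\cV^\perp$, so it is a Lyapunov matrix inequality. For bounded terminal states there is no test of this kind.

\begin{theorem}\label{t:alg}
Let $n=2$, $m=1$, $G=0$ and $M=I$. The set of $(A,B,C)$ with the strong $L^\infty$-turnpike property is not semialgebraic. The same is true of the weak property in Theorem \ref{t:weak}(iii), for $p=\infty$ and any fixed $b,\ell,g$.
\end{theorem}

\begin{remark}\label{r:CL}
Let $G=0$, $g=0$ and $M=\operatorname{diag}(Q,N,R)>0$, as in \cite{CL}. If $\cV=\R^n$, then (A1)$_p$ and (A2) hold for every $p$, $\Sigma>0$ and $\sigma=-\Sigma^{-1}z^*$. Problem (S) and \eqref{Xstar} then coincide with their counterparts in \cite{CL}, and our results imply Theorems 3.4--3.6 there.

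Now let $n=1$, $B=0$ and $b=0$. Then $\gamma(q)=-A+(q-1)C^2/2$, so the turnpike property holds exactly when
$$
A>\frac{C^2}{2(p-1)} .
$$
The stabilizability hypothesis of \cite{CL} reads $2A<C^2$. It fails for $A=1$, $C=0$, where there is a turnpike. It holds for $A=-1$, $C=0$, where $\xi=1$ gives $\bar Y_T(t)=e^{T-t}$. So those three theorems, as stated in the first arXiv version of \cite{CL}, need an additional assumption. Their proof uses $\Sigma(\tau)>0$, which by Lemma \ref{l:ric} is true only when $\cV=\R^n$.
\end{remark}

\begin{remark}
Take $n=m=1$, $A=12$, $B=1$, $C=6$, $G=0$ and $M=\operatorname{diag}(1,\frac12,1)$. Then $\Sigma=1$, $A_\Sigma=-13$, $C_\Sigma=-4$ and $\kappa(q)=13-8(q-1)$. The initial rate is $\kappa(2)=5$. The terminal rate $\nu_p=\min\{13-8/(p-1),10\}$ increases from $5$ at $p=2$ to $10$ at $p=11/3$, and is constant afterwards. Together with Remark \ref{r:CL}, this shows that each of the three terms in $\nu_p$ can be the smallest.
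\end{remark}

\begin{remark}
The order $1/T$ in Theorem \ref{t:value} cannot be improved. For definite weights, zero $b,\ell,g$ and a constant $\xi\ne0$, we have $V=0$ and $V_T(\xi)\ge c\,\E\int_{T-1}^T|\bar w_T|^2dt\ge c|\xi|^2$. Also, $Z$ cannot be estimated pointwise in time. For $n=1$, $A=1$, $B=C=b=0$ and $\xi=\operatorname{sgn}W_{T/2}$, one has $\E|Z(t)|^2\to\infty$ as $t\uparrow T/2$.
\end{remark}

\section{The turnpike property}
\subsection{Long time behavior of the Riccati equation and of the closed-loop flow}
Assume (A2) in this subsection. Put $\Sigma_T(t)=\Sigma(T-t)$. Write $A_T(t)$, $C_T(t)$, $\Gamma_T(t)$, $D_T(t)$, $\Theta_T(t)$ for the matrices associated with $S=\Sigma_T(t)$. These and $D_T^{-1}$ are uniformly bounded. Let $\Phi_T(s,t)$ be the flow of $dX=A_TXdt+C_TXdW$. It preserves $\cV^\perp$, and its law depends only on $T-s$ and $T-t$. Since $\Gamma_S$ is Lipschitz on $\{0\le S\le\Sigma\}$, for each $L>0$ we have
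\begin{equation}\label{close}
\|\Phi_T(s,t)-\Phi(s,t)\|_2\le K_L|\Sigma-\Sigma(T-t)|,\qquad 0\le t-s\le L .
\end{equation}
For $q\in[1,2]$ set $\chi(q)=\max\{\gamma(q),-\kappa(q)\}$, so that $\nu_p=\min\{-\chi(p'),2\kappa(2)\}$.

\begin{lemma}\label{l:flow}
Let $q\in[1,2]$, $a>\chi(q)$ and $0<\mu<\kappa(2)$. Then:

(i) $\lim_{t\to\infty}t^{-1}\log\|\Phi(t)\|_q=\chi(q)$, and this number is finite.

(ii) $\|\Phi_T(s,t)\|_q\le Ke^{a(t-s)}$ and $\|\Pi\Phi_T(s,t)\|_2\le Ke^{-\mu(t-s)}$ for $0\le s\le t\le T$.

(iii) $\E[\Phi(\tau)^\top\Sigma\Phi(\tau)]\le\Sigma-\Sigma(\tau)\le Ke^{-2\mu\tau}I$ for $\tau\ge0$.

(iv) $\limsup_{k\to\infty}k^{-1}\log\|\Phi_k(0,k)\|_q\ge\chi(q)$, where $k$ runs through the integers.
\end{lemma}
\begin{proof}
(i) The limit exists by submultiplicativity, and is finite because $\E\Phi(t)=e^{tA_\Sigma}$. It is at least $\chi(q)$ because $\Phi\Pi^\perp=\Psi\Pi^\perp$. Telescoping $\Phi(i,k)\Pi\Phi(i)$ in $i$ gives
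$$
\Phi(k)=\Phi(k)\Pi^\perp+\Pi\Phi(k)+\sum_{i=1}^k\big[\Phi(i,k)\Pi^\perp\big]\,\Phi(i-1,i)\,\big[\Pi\Phi(i-1)\big].
$$
The three factors in each summand are independent. Hence $\|\Phi(k)\|_q\le K(k+1)e^{ak}$ for every $a>\chi(q)$.

(ii) Choose $L$ with $\|\Phi(L)\|_q<e^{aL}$. By \eqref{close}, there is $\tau_0$ such that $\|\Phi_T(r,r+L)\|_q\le e^{aL}$ whenever $r+L\le T-\tau_0$. Cut $[s,t]$ into such intervals and a remainder of length at most $L+\tau_0$, and use independence. The same argument applies to $\Pi\Phi_T=\Pi\Phi_T\Pi$.

(iii) Apply \eqref{cs} on $[0,\tau]$ with $S=\Sigma$ and $X(0)=x$. The feedback $v=\Gamma_\Sigma X$ has cost at least $\ip{\Sigma(\tau)x}{x}$, which gives the first inequality. The feedback $v=\Gamma_\tau X$ has exactly this cost, which gives $\Sigma-\Sigma(\tau)\le\E[\Phi_\tau(0,\tau)^\top\Sigma\Phi_\tau(0,\tau)]$. Now use $\Sigma=\Pi\Sigma\Pi$ and (ii).

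(iv) Let $(F_i,\widetilde F_i)$, $i\ge1$, be independent pairs, the $i$th distributed as $(\Phi(0,1),\Phi_i(0,1))$. Then $\widetilde F_{r+1}\cdots\widetilde F_{r+k}$ has the law of $\Phi_{r+k}(0,k)$. By \eqref{close} and (iii), $\|\widetilde F_i-F_i\|_q\le Ke^{-2\mu i}$.

Write $\chi=\chi(q)$, $\varepsilon=\mu/2$ and $f_k=\|\Phi(k)\|_q$. By (i), $f_ke^{-(\chi-\varepsilon)k}\to\infty$. So this sequence attains its running maximum at infinitely many $k$, and for these $k$,
$$
f_{k-i}\le e^{-(\chi-\varepsilon)i}f_k,\qquad 0\le i\le k .
$$
For such $k$ and any $r\ge1$, telescoping and (ii) yield
\begin{align*}
\|\widetilde F_{r+1}\cdots\widetilde F_{r+k}-F_{r+1}\cdots F_{r+k}\|_q
&\le\sum_{i=1}^k\|\widetilde F_{r+1}\cdots\widetilde F_{r+i-1}\|_q\,\|\widetilde F_{r+i}-F_{r+i}\|_q\,f_{k-i}\\
&\le Ke^{-2\mu r}f_k\sum_{i\ge1}e^{(2\varepsilon-2\mu)i},
\end{align*}
with $K$ independent of $r$ and $k$. Fix $r$ so large that the right side is at most $f_k/2$. The matrix $\E[\widetilde F_1\cdots\widetilde F_r]$ is a fundamental matrix of a linear ODE, hence invertible. By the conditional Jensen inequality,
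$$
\|\Phi_{r+k}(0,r+k)\|_q\ge\big\|\E[\widetilde F_1\cdots\widetilde F_r]\,\widetilde F_{r+1}\cdots\widetilde F_{r+k}\big\|_q\ge cf_k
$$
for infinitely many $k$. With (i), this proves (iv).
\end{proof}

Next we decouple the homogeneous optimality system. The last assertion of the lemma is what leads to lower bounds.

\begin{lemma}\label{l:dec}
Let $\eta\in L^2_{\mathscr F_T}$ and $\hat g\in\R^n$. Let $(\varphi,\psi)$ solve
\begin{equation}\label{phi}
d\varphi=-(A_T^\top\varphi+C_T^\top\psi)dt+\psi\,dW,\qquad\varphi(T)=\eta,
\end{equation}
so that $\varphi(t)=\E_t[\Phi_T(t,T)^\top\eta]$. Let $dX=\alpha\,dt+\beta\,dW$, where
\begin{equation}\label{X}
v=\Gamma_TX+D_T^{-1}(\varphi,\psi),\qquad X(0)=(I+G\Sigma(T))^{-1}(G\varphi(0)+\hat g),
\end{equation}
and put $w=w(X,v)$. Then $(w,X)$ is a homogeneous extremal with $Y(T)=\eta$, $X(0)=GY(0)+\hat g$ and
\begin{equation}\label{w}
Y=\varphi-\Sigma_T\Pi X,\qquad w=\Theta_T\Pi X+M^{-1}\iota D_T^{-1}(\varphi,\psi).
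\end{equation}
Moreover, with $K$ independent of $\eta$ and $\hat g$,
\begin{equation}\label{obs}
\|\varphi(t)\|_2\le K\loc{w}_t,\qquad 0\le t\le T-1 .
\end{equation}
\end{lemma}
\begin{proof}
As $G\ge0$, the inverse $(I+GS)^{-1}$ exists and is bounded on $\{0\le S\le\Sigma\}$. By \eqref{id1}, $Y=\varphi-\Sigma_TX$ and $Z=\psi-\Sigma_T\beta$. This gives both boundary conditions, and \eqref{w} follows from Lemma \ref{l:ric}. By \eqref{id2},
$$
dY=\big[\cR(\Sigma_T)X-A_T^\top\varphi-C_T^\top\psi-\Sigma_T\alpha\big]dt+Z\,dW=\cA w\,dt+Z\,dW .
$$
Finally, \eqref{cs} on $[t,t+1]$ with $S(r)=\Sigma(t+1-r)$ gives
$$
\E\ip{\Sigma(1)X(t)}{X(t)}\le\E\int_t^{t+1}\ip{Mw}{w}dr .
$$
Since $\ker\Sigma(1)=\cV^\perp$, we get $\|\Pi X(t)\|_2\le K\loc{w}_t$. Now \eqref{obs} follows from $\varphi=Y+\Sigma_T\Pi X$.
\end{proof}

\subsection{The strong turnpike property}
We first prove assertions (i) and (ii) of Theorem \ref{t:strong} under (A1)$_p$ and (A2). We then show that the two conditions are necessary.

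\begin{proof}[Proof of Theorem \ref{t:strong}: sufficiency and (i)]
Existence and uniqueness of the optimal control follow from Lemmas \ref{l:opt} and \ref{l:red}. Put $c_\xi=1+\|\xi\|_p$.

\textbf{Step 1. (The turnpike is a bounded extremal.)} By \eqref{Theta} and \eqref{kkt},
$$
\bar Y^*=y^*-\Sigma X^*,\qquad\bar Z^*=-\Sigma(C_\Sigma X^*+\sigma),\qquad\cA\bar w^*+b=-\Sigma A_\Sigma X^* .
$$
So $\bar w^*$ satisfies the state equation. Relation \eqref{ext} for $(\bar w^*,\bar X^*)$ follows from \eqref{kkt} and the definition of $\Theta_\Sigma$. Since $\E X^*=0$, It\^o's formula and \eqref{square} give
\begin{equation}\label{energy}
\frac d{dt}\E\ip{\Sigma X^*}{X^*}=\ip{\Sigma\sigma}{\sigma}-\E\ip{M\Theta_\Sigma X^*}{\Theta_\Sigma X^*}.
\end{equation}
By \eqref{lyap}, $\sup_t\|\Pi X^*(t)\|_2<\infty$. The process $\Pi X^*$ solves a closed linear SDE, and $\Theta_\Sigma=\Theta_\Sigma\Pi$. Hence $\sup_t\loc{\bar w^*}_t<\infty$.

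Let $(w,X)$ and $(\varphi,\psi)$ be given by Lemma \ref{l:dec} with
$$
\eta=\xi-y^*+\Sigma X^*(T),\qquad\hat g=g+Gy^*-x^* .
$$
The extremal $(\bar w^*+w,\bar X^*+X)$ satisfies the boundary conditions of Lemma \ref{l:opt}. It is therefore $(\bar w_T,\bar X_T)$, and it remains to estimate $w$ and $\Pi X$.

\textbf{Step 2. (Estimate of $\varphi$.)} Let $\Delta(t)=\Sigma-\Sigma_T(t)$. Then $\Delta=\Delta\Pi$, $\Delta(T)=\Sigma$ and $\dot\Delta=\cR(\Sigma_T)$. Use \eqref{id2} with $S=\Sigma_T(t)$ and $v=\Gamma_\Sigma x$, together with \eqref{Theta} for $\Sigma$. This gives
$$
\dot\Delta+\Delta A_\Sigma+A_T^\top\Delta+C_T^\top\Delta C_\Sigma=0 .
$$
Hence the drift of $s\mapsto\Phi_T(t,s)^\top\Delta(s)X^*(s)$ is $\Phi_T(t,s)^\top C_T(s)^\top\Delta(s)\sigma$, and
\begin{equation}\label{split}
\varphi(t)=\E_t\big[\Phi_T(t,T)^\top(\xi-y^*)\big]+\Delta(t)X^*(t)+\int_t^T\E[\Phi_T(t,s)]^\top C_T(s)^\top\Delta(s)\sigma\,ds .
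\end{equation}
Choose $\nu<\nu'<\nu_p$. Lemma \ref{l:flow} gives
$$
\|\Phi_T(t,s)\|_{p'}\le Ke^{-\nu'(s-t)},\qquad|\Delta(s)|\le Ke^{-\nu(T-s)} .
$$
The matrix $\Phi_T(t,T)$ is independent of $\mathscr F_t$. By the conditional H\"older inequality, the first term in \eqref{split} has $L^p$ norm at most $\|\Phi_T(t,T)\|_{p'}\|\xi-y^*\|_p$. The second has $L^2$ norm at most $Ke^{-\nu(T-t)}$ by Step 1. The third is at most $K\int_t^Te^{-\nu'(s-t)-\nu(T-s)}ds\le Ke^{-\nu(T-t)}$. As $p\ge2$, we conclude that $\|\varphi(t)\|_2\le Kc_\xi e^{-\nu(T-t)}$. The BSDE estimate on $I_t$ then gives
\begin{equation}\label{phiest}
\E\Big[\sup_{I_t}|\varphi|^2+\int_{I_t}|\psi|^2ds\Big]\le Kc_\xi^2e^{-2\nu(T-t)} .
\end{equation}

\textbf{Step 3. (Estimate of $\Pi X$.)} For an integer $i\le T-1$, let $R_i$ be the value at time $i+1$ of the solution of the SDE in \eqref{X} started from zero at time $i$. It is $\mathscr F_{i+1}$-measurable, and $\|R_i\|_2\le Kc_\xi e^{-\nu(T-i)}$ by \eqref{phiest}. For integers $k\le T$,
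$$
X(k)=\Phi_T(0,k)X(0)+\sum_{i=0}^{k-1}\Phi_T(i+1,k)R_i,\qquad|X(0)|\le K(1+c_\xi e^{-\nu T}).
$$
Independence and Lemma \ref{l:flow}(ii) give
$$
\|\Pi X(k)\|_2\le Ke^{-\mu k}|X(0)|+Kc_\xi\sum_{i<k}e^{-\mu(k-i)}e^{-\nu(T-i)}\le K\big[e^{-\mu k}+c_\xi e^{-\nu(T-k)}\big].
$$
By Lemma \ref{l:ric}(ii), $\Pi X$ solves a closed linear SDE forced by $(\varphi,\psi)$. Estimating it from time $\lfloor t\rfloor$, we obtain the same bound for $\|\sup_{I_t}|\Pi X|\|_2$, with $t$ in place of $k$. Now \eqref{main} follows from \eqref{w} and \eqref{phiest}.

If the $(u,z)$ block of $M$ vanishes, a property unaffected by Lemma \ref{l:red}, the last row of \eqref{ext} reads $M_{uu}u=B^\top\Pi X-M_{uy}Y$. This gives the pointwise bound for the control.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:strong}(ii)]
Suppose \eqref{TP} holds with rates $\mu,\nu$. When $b,\ell,g,\xi$ all vanish, the optimal triple is zero. Comparing with this case, we see that \eqref{TP} holds with $w^\circ=0$ whenever $b=0$ and $\ell=0$.

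\textbf{Step 1. ($\mu\le\kappa(2)$.)} Take $b=0$, $\ell=0$, $\xi=0$ and any $g$. By Lemma \ref{l:dec},
$$
\bar Y_T(t)=-\Sigma_T(t)\Phi_T(0,t)(I+G\Sigma(T))^{-1}g .
$$
Letting $T\to\infty$ and using \eqref{close}, we get $\|\Sigma\Phi(t)(I+G\Sigma)^{-1}g\|_2\le Ke^{-\mu t}$. Let $g$ run through a basis. Then $\|\Pi\Phi(t)\|_2\le Ke^{-\mu t}$.

\textbf{Step 2. ($\nu\le-\chi(p')$.)} Take $b,\ell,g$ zero and $T=t+k$, with $k\ge1$ an integer. Choose $\xi$ by \eqref{dual} for the matrix $\Phi_T(t,T)$. Lemma \ref{l:dec} with $\eta=\xi$ gives
$$
\frac1n\|\Phi_k(0,k)\|_{p'}\le|\E\varphi(t)|\le K\loc{\bar w_T}_t\le K(e^{-\mu t}+e^{-\nu k}).
$$
Let $t\to\infty$ and apply Lemma \ref{l:flow}(iv).

\textbf{Step 3. ($\nu\le2\kappa(2)$.)} Fix any $\sigma\in\R^n$ and put
$$
w^*=(0,-\Sigma\sigma,0),\qquad b=-\cA w^*,\qquad\ell=\iota(0,\sigma)-Mw^*,\qquad g=0,\qquad\xi=0 .
$$
Then \eqref{kkt} holds with $x^*=0$. Letting $T\to\infty$ in \eqref{TP} and \eqref{main} shows that $\loc{w^\circ-\bar w^*}_t\to0$ as $t\to\infty$. Hence, with $K$ independent of $\tau\ge1$,
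\begin{equation}\label{limsup}
\limsup_{t\to\infty}\loc{\bar w_{t+\tau}-\bar w^*}_t\le Ke^{-\nu\tau}.
\end{equation}
Take $T=t+\tau$. In \eqref{split} the first and third terms are now deterministic, and the second is centered. So $\|\varphi(t)\|_2\ge\|(\Sigma-\Sigma(\tau))X^*(t)\|_2$.

The covariance $U(t)=\E[X^*(t)X^*(t)^\top]$ satisfies $\dot U=A_\Sigma U+UA_\Sigma^\top+C_\Sigma UC_\Sigma^\top+\sigma\sigma^\top$. Thus for $t\ge1$,
$$
U(t)\ge\int_0^1e^{sA_\Sigma}\sigma\sigma^\top e^{sA_\Sigma^\top}ds\ge c\,\sigma\sigma^\top,
$$
because the kernel of the integral is orthogonal to $\sigma$. With \eqref{obs} and \eqref{limsup}, this yields $|(\Sigma-\Sigma(\tau))\sigma|\le Ke^{-\nu\tau}$. Let $\sigma$ run through a basis. Lemma \ref{l:flow}(iii) then gives $\|\Pi\Phi(\tau)\|_2^2\le Ke^{-\nu\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:strong}: necessity]
Here $G$ and $M$ are the original weights. Assume the strong $L^p$-turnpike property. Lemma \ref{l:nec} gives (A1)$_p$. To prove (A2), take $b=0$ and $\xi=0$ throughout. An optimal control exists for $\ell=0$, $g=0$, so the quadratic form
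$$
\mathfrak q_T(w)=\ip{GY(0)}{Y(0)}+\E\int_0^T\ip{Mw}{w}dt
$$
is nonnegative on $\cT_T$. The quotient of the seminorm $\mathfrak q_T^{1/2}$ under $w\mapsto Y(0)$ obeys the parallelogram law. By Lemma \ref{l:ctrl}(iii), there is therefore $P_T=\Pi P_T\Pi\in\mathbb S^n$ with
$$
\ip{(G+P_T)y}{y}=\inf\{\mathfrak q_T(w):w\in\cT_T,\ Y(0)=y\}\ge0,\qquad y\in\cV .
$$
Trajectories can be extended by zero, so $P_T$ decreases to a limit $P$, and $G+P\ge0$ on $\cV$. By It\^o's formula,
\begin{equation}\label{qP}
\mathfrak q_T(w)=\ip{(G+P)Y(0)}{Y(0)}+\E\int_0^T\ip{M_Pw}{w}dt,\qquad w\in\cT_T .
\end{equation}

\textbf{Step 1. ($M_P\ge0$ on $\cE$.)} The quadratic form $\mathfrak q_T(w)-\ip{(G+P_T)Y(0)}{Y(0)}$ is nonnegative on $\cT_T$. In the continuation of Section 2.1, choose the $w^i$ so that this form is at most $\varepsilon$ on each of them. It is then at most $n\varepsilon|y|^2$ on $\sum_i\ip{y}{e_i}w^i$.

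Given $(y,z,u)\in\cE$, solve $dY=\cA w\,dt+Z\,dW$ forward from $y$ on $[0,\tau]$, keeping the last two components of $w$ equal to $(z,u)$. The solution stays in $\cV$. Continue it to zero at time $\tau+T$. Letting $\varepsilon\to0$, we find
$$
\ip{P_{T+\tau}y}{y}\le\E\int_0^\tau\ip{Mw}{w}dt+\E\ip{P_TY(\tau)}{Y(\tau)} .
$$
As $T\to\infty$, this becomes $\E\int_0^\tau\ip{M_Pw}{w}dt\ge0$. Divide by $\tau$ and let $\tau\to0$. In particular,
$$
\mathcal K=\{w\in\cE:\ip{M_Pw}{w}=0\}
$$
is a subspace.

\textbf{Step 2. (Stable trajectories in $\mathcal K$.)} Take $\ell=0$ and $g\in\cV$. For $g=0$ the unique optimal triple is zero, so \eqref{TP} holds with $w^\circ=0$. Hence $y_T=\bar Y_T(0)$ and $\E\int_0^T|\bar w_T|^2dt$ are bounded in $T$. By optimality, $\mathfrak q_T(\bar w_T)=\ip{(G+P_T)y_T}{y_T}$, and $y_T$ minimizes $\ip{(G+P_T)y}{y}+2\ip{g}{y}$ on $\cV$. Using \eqref{qP}, we obtain
$$
\Pi(G+P_T)y_T=-g,\qquad\E\int_0^T\ip{M_P\bar w_T}{\bar w_T}dt=\ip{(P_T-P)y_T}{y_T}\to0 .
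$$
Extend $\bar w_T$ by zero. Along a sequence $T\to\infty$, we have $y_T\to y$ and $\bar w_T\to w$ weakly in $L^2([0,\infty)\times\Omega)$. The forward equation is linear, so $w$ solves it with $Y(0)=y$. By the last display and Step 1, $w$ takes values in $\mathcal K$.

Also $\Pi(G+P)y=-g$. As $g\in\cV$ is arbitrary, $G+P$ is positive definite on $\cV$, and $y$ ranges over all of $\cV$. By continuity of $Y$ at $0$, every $y\in\cV$ is the first component of an element of $\mathcal K$. Thus $\mathcal K=L\cV\oplus\mathcal N$, where $L:\cV\to\mathcal K$ is linear, $Ly$ has first component $y$, and $\mathcal N$ consists of the elements of $\mathcal K$ with first component zero.

Apply Lemma \ref{l:stab} to the forward system on $\cV$ with $w=LY+v$ and control $v\in\mathcal N$. After changing $L$, we may assume that the system with $w=LY$ is exponentially stable in mean square.

\textbf{Step 3. ($\mathcal N=\{0\}$.)} Suppose $0\ne v\in\mathcal N$, and solve the forward equation with $w=LY+v$ and $Y(0)=0$. By stability, $\E|w(t)|^2$ is bounded and $\E w(t)\to w_\infty=Ly_\infty+v$ for some $y_\infty\in\cV$. Note that $w_\infty\neq0$. Follow $w$ until time $T-1$, then continue to zero using fixed $w^i\in\cT_1$. We obtain $w^{(T)}\in\cT_T$ such that, by \eqref{qP}, for large $T$,
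$$
\mathfrak q_T(w^{(T)})\le K,\qquad\E\int_0^T\ip{w_\infty}{w^{(T)}}dt\ge cT .
$$
Take $\ell=w_\infty$ and $g=0$. Testing with $-sw^{(T)}$ gives
$$
V_T(0)\le\min_{s}\,(Ks^2-csT)=-c^2T^2/(4K).
$$
But \eqref{TP} bounds $\loc{\bar w_T}_t$ uniformly in $t$ and $T$, so $V_T(0)\ge-KT$. This is a contradiction.

\textbf{Step 4. (Strict inequality.)} Now $\mathcal K=L\cV$. Lemma \ref{l:stab} gives a symmetric $P_1$ with
$$
2\ip{P_1y}{\cA w}+\ip{P_1z}{z}=-|y|^2\qquad\text{for }w=Ly .
$$
The form on the left is negative definite on $\mathcal K$. By Finsler's lemma, $M_{P-\varepsilon P_1}$ is positive definite on $\cE$ for small $\varepsilon>0$. By Step 2, $G+P-\varepsilon P_1$ is positive definite on $\cV$ for small $\varepsilon$. So (A2) holds with $H=P-\varepsilon P_1$.
\end{proof}

\subsection{The weak turnpike property and the value}
\begin{proof}[Proof of Theorem \ref{t:weak}]
Since $\E\bar w^*(t)=w^*$, estimate \eqref{main} shows that (i) implies (iii) with $w^\circ=w^*$. Taking $t=T/2$ in (iii) gives (ii). Lemma \ref{l:nec} shows that (ii) implies (i).
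\end{proof}

\begin{proof}[Proof of Theorem \ref{t:value}]
Put $f(w)=\frac12\ip{Mw}{w}+\ip{\ell}{w}$ and $d_i=\loc{\bar w_T-\bar w^*}_i$. By \eqref{main} and the boundedness of $\bar w^*$,
$$
\Big|\E\int_0^T[f(\bar w_T)-f(\bar w^*)]dt\Big|\le K\sum_{0\le i<T}(d_i+d_i^2)\le Kc_\xi^2 .
$$
The initial cost is also $O(c_\xi^2)$. By \eqref{energy} and $\ip{\Sigma\sigma}{\sigma}=\ip{\Sigma^\dagger z^*}{z^*}$,
$$
\E\int_0^Tf(\bar w^*)dt=TF(w^*)-\frac12\E\ip{\Sigma X^*(T)}{X^*(T)}=TF(w^*)+O(1).
$$
So the minimum of $J_T'$ is $TF(w^*)+O(c_\xi^2)$. Finally, $\Pi^\perp\bar Y^*=\Pi^\perp y^*$ and $\Pi^\perp\bar Z^*=0$. The same summation shows that the right side of \eqref{JJ} equals $\frac\rho2T|\Pi^\perp y^*|^2+O(c_\xi^2)$.
\end{proof}

\subsection{Bounded terminal states}
\begin{proof}[Proof of Theorem \ref{t:alg}]
By Theorems \ref{t:weak} and \ref{t:strong}, both properties are equivalent to $\gamma(1)<0$. For real parameters $a$ and $k\ge1$, take
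$$
A=\begin{pmatrix}a&0\\0&a+k\end{pmatrix},\qquad B=0,\qquad C=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$
Then $\cV=\{0\}$. For $x\neq0$, write $\Psi(t)x=r(t)(\cos\theta(t),\sin\theta(t))$. It\^o's formula gives
$$
d\log r=\big(\tfrac12-a-k\sin^2\theta\big)dt,\qquad d\theta=-k\sin\theta\cos\theta\,dt+dW .
$$
Put $\varpi(\theta)=e^{-k\sin^2\theta}$ and
$$
\mathcal Lh=\frac{(\varpi h')'}{2\varpi}+\big(\tfrac12-k\sin^2\theta\big)h .
$$
On $\pi$-periodic functions, the largest eigenvalue $\Lambda_k$ of this Sturm--Liouville operator is simple, with a smooth positive eigenfunction $h$. The process $e^{(a-\Lambda_k)t}r(t)h(\theta(t))$ is a martingale. Hence $\gamma(1)=\Lambda_k-a$, and the turnpike property holds exactly when $a>\Lambda_k$.

By simplicity, $h$ is even, so $h'(0)=h'(\pi/2)=0$. On $[0,\pi/2]$ the function
$$
(\varpi h')'=2\varpi h\,\big(\Lambda_k-\tfrac12+k\sin^2\theta\big)
$$
changes sign at most once, from negative to positive. Therefore $h'\le0$ there, and $h\ge h(\pi/2)$ everywhere. A direct computation gives $\mathcal L\cos=0$. Green's formula on $[-\pi/2,\pi/2]$ then yields
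$$
\Lambda_k\int_{-\pi/2}^{\pi/2}\varpi h\cos\theta\,d\theta=\frac12\Big[\varpi\,(h'\cos\theta+h\sin\theta)\Big]_{-\pi/2}^{\pi/2}=e^{-k}h(\pi/2).
$$
Consequently
\begin{equation}\label{Lambda}
0<\Lambda_k\le e^{-k}\Big(\int_{-1}^1e^{-ks^2}ds\Big)^{-1}\le\sqrt k\,e^{-k}.
\end{equation}

If the set in the theorem were semialgebraic, so would be $\{(k,a):k\ge1,\ a>\Lambda_k\}$. By the Tarski--Seidenberg theorem, $k\mapsto1/\Lambda_k$ would be a semialgebraic function. A semialgebraic function of one variable is bounded by a power of $k$ for large $k$ \cite[Section 2.6]{BCR}. This contradicts \eqref{Lambda}.
\end{proof}

\end{document}
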